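\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\half}{{\textstyle\frac12}}
\newcommand{\htop}{h_{\rm top}}
\newcommand{\Nm}{N^{\min}}
\newcommand{\step}[1]{\medskip\noindent{\em #1}}

\title{Counting the local minima of the least-action filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An elliptic diffusion on a closed manifold is observed continuously on
$[0,T]$, through a smooth immersion and in white noise, and its path is
estimated by minimizing the action. This paper counts the solutions of
the resulting shooting problem. The answer depends on the geodesic flow
of the metric given by the inverse of the diffusion matrix. If this flow
is Anosov, the number of stationary paths and the number of local minima
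are both $\exp\{(\kappa+o(1))T^3\}$ in probability, where $\kappa>0$ is
given by an explicit integral of a quenched pressure. The upper bound
holds for every smooth metric. When the observation function takes values
in a sphere, we show that on a surface the logarithm of the number of
stationary paths has order $T^3$ exactly when the geodesic flow has
positive entropy. For such observations, and an open dense set of periodic
diffusion matrices in the plane, the logarithm of the number of local
minima has order $T^3$ as well. In contrast, for a constant diffusion
matrix and a gradient drift on a torus, both logarithms have order $T$.
\end{abstract}

\section{Introduction.}\label{intro}
The question addressed here is how many wrong answers the least-action
filter can give. In the method of Rogers \cite{rogers}, the path of a
hidden diffusion on $[0,T]$ is estimated by minimizing an action integral.
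The first-order conditions form a two-point boundary value problem, which
is solved by shooting, and a linear ODE is then used to reject solutions
which are not local minima. Two difficulties are left open in
\cite{rogers}: a local minimum need not be global, and shooting becomes
delicate when $T$ is large. Both lead us to ask how the number $N_T$ of
stationary paths, and the number $\Nm_T$ of local minima, grow with $T$.

The natural guess is exponential growth, with each unit of time
contributing a bounded number of ambiguities. We shall see that this is
correct for a constant diffusion matrix and a gradient drift on a torus,
but that it can fail badly once the diffusion matrix depends on the state.
We work with a compact state space, smooth coefficients, and the
continuous record of observations in white noise. Suppose that the
observation function is an immersion, and that the metric defined by the
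diffusion matrix has an Anosov geodesic flow. Theorem \ref{thm1} states
that, in probability,
\[
 \lim_{T\to\infty}\frac{\log N_T}{T^3}
 =\lim_{T\to\infty}\frac{\log \Nm_T}{T^3}
 =\frac13\Bigl(\int_{-\infty}^\infty P(\beta)^{-3/2}\,d\beta\Bigr)^{-2}>0,
\]
where $P$ is a pressure function of the geodesic flow, defined in Section
\ref{S1}. This describes the count for typical data, not its expectation.

The exponent has a simple informal explanation. A stationary path moving
at a high speed $v$ is nearly a geodesic, and if the geodesic flow is
chaotic it makes about $v$ choices of route per unit time. Each choice
exposes it to an increment of the noise of size $v^{-1/2}$. By choosing
well, it can therefore change its speed at a rate of order $\sqrt v$. The
boundary conditions make it slow at both ends, but in between it can reach
speeds of order $T^2$, and so make of order $T^3$ choices.

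Section \ref{S2} proves the upper bound, for every smooth metric. Section
\ref{S3} constructs the stationary paths and the local minima from a
hyperbolic set of geodesics. Section \ref{S4} applies the two bounds to
periodic coefficients, which fit the Euclidean setting of \cite{rogers},
and to general surfaces. Section \ref{conc} concludes.

Estimation by least action goes back to Mortensen \cite{mort}; see
\cite{ZD} for the Onsager--Machlup version, and \cite{brocker} for the
variational problem with white observation noise. The appearance of
secondary minima on long windows is familiar in data assimilation
\cite{MGG,PVT}, largely from numerical studies. The closest counting
results that we know concern elastic lines and manifolds in a Gaussian
potential. Fyodorov, Le Doussal, Rosso and Texier \cite{FLRT} found that
the mean number of equilibria of a line grows exponentially with its
length, and Ben Arous, Bourgade and McKenna \cite{BBM} computed the
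exponential rate of the mean in a high-dimensional limit. These works use
a flat kinetic term and the Kac--Rice formula. We know of no earlier
asymptotic for the typical count in a filtering problem.

Several of our tools are borrowed. Counting geodesic arcs by entropy is due
to Ma\~n\'e \cite{mane}, among others, and the combination of Yomdin's
theorem with an average over boundary conditions is used as in \cite{CGG}.
That a time-dependent potential can accelerate a chaotic geodesic is an
idea of Mather, developed in \cite{BT,GT} for smooth forcing. The link
between hyperbolicity and invertibility of the discrete Hessian is from
\cite{AMB}. Our use of rare stretches of data to hold a path in place
resembles the barriers of \cite{LK}, and a related balance gives cubic
growth for branching Brownian motion with a linear breeding rate
\cite{BBHHR}.

\section{The setting.}\label{S1}
Consider first the model
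\[
 dX_t=\sigma(X_t)\,dW'_t+\mu(X_t)\,dt,\qquad
 dY_t=h(X_t)\,dt+dW_t,\qquad Y_0=0,
\]
with $W$ and $W'$ independent Brownian motions, smooth periodic
coefficients, and $\sigma$ invertible. The state space is a torus, with the
metric $g=(\sigma\sigma^T)^{-1}$. More generally, let $(M,g)$ be any
closed connected smooth Riemannian manifold of dimension $n$, let $\mu$ be
a smooth vector field, and let $h:M\to\R^d$ be smooth. All we shall use
about $X$ is that it is a continuous process in $M$, independent of $W$.
The action of an $H^1$ path is
\begin{equation}
 A_T(x)=\varphi(x_0)+\int_0^T\bigl\{\half|\dot x_t-\mu(x_t)|^2+U(x_t)\bigr\}\,dt
 -\int_0^T h(x_t)\cdot dY_t,
 \label{action}
\end{equation}
where $\varphi$ and $U$ are smooth, and the last integral is defined by
integration by parts. With $U=\half|h|^2$ this is the action of
\cite{rogers}, less the term $\half\int|\dot Y|^2$ which does not involve
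$x$.\footnote{The Onsager--Machlup functional corresponds to another choice
of $U$. In \cite{rogers} the data are interpolated from a fixed mesh; here
we use the whole path of $Y$.}

Fix any time $t_0$, and put $y_t=Y_t-Y_{t_0}$ and
$q=\dot x+\nabla(y_t\cdot h)$. The Euler--Lagrange equation and its
boundary conditions are
\begin{gather}
 \frac{Dq}{dt}=\nabla_{\dot x}\nabla(y_t\cdot h)+\Omega\dot x+\nabla U_1,
 \label{ode}\\
 \dot x_0=\mu(x_0)+\nabla\varphi(x_0),\qquad \dot x_T=\mu(x_T),
 \label{bc}
\end{gather}
where $U_1=U+\half|\mu|^2$, and $\Omega=\nabla\mu-(\nabla\mu)^T$ is skew.
Equation \eqref{ode} defines diffeomorphisms $\Phi_{t,t'}$ of $TM$, acting
on $(x,\dot x)$, which do not depend on $t_0$. We write $N_T$ for the
number of solutions of \eqref{ode}--\eqref{bc}, and $\Nm_T$ for the number
of local minimizers of $A_T$ in $H^1$. The phrase `with high probability'
means with probability tending to one as $T\to\infty$.

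Let $G^s$ be the geodesic flow on the unit tangent bundle $SM$, and set
\[
 f(u)=-dh(u),\qquad H_L(u)=\int_0^L f(G^su)\cdot dW_s\qquad(u\in SM).
\]
For $L\ge1$, let $\|W\|_L$ be the sum of the oscillations of $W$ over the
intervals $[j,j+1]\cap[0,L]$. Integrating by parts on each of them, we have
for Lipschitz $F$ and any interval $I\subset[0,L]$
\begin{equation}
 \Bigl|\int_I F\cdot dW\Bigr|\le(\sup|F|+{\rm Lip}\,F)\,\|W\|_L .
 \label{parts}
\end{equation}
Let $\Lambda\subset SM$ be compact and invariant. Call a set
$(L,\delta)$-separated if its points are more than $\delta$ apart in the
metric $\max_{0\le s\le L}{\rm dist}(G^su,G^su')$. Choose a non-random
maximal such set $E(L,\delta)\subset\Lambda$, and put
\[
 p(L,\delta,\beta)=\frac1L\,\E\log\sum_{u\in E(L,\delta)}e^{\beta H_L(u)} .
\]

\begin{lemma}\label{lem1}
The limit $P_\Lambda(\beta)=\lim_{\delta\to0}\inf_{L\ge1}p(L,\delta,\beta)$
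exists, and
\[
 \limsup_{L\to\infty}p(L,\delta,\beta)\le P_\Lambda(\beta)
 \quad\hbox{for each }\delta>0.
\]
Both statements hold uniformly for bounded $\beta$. The function
$P_\Lambda$ is even and convex, does not depend on the sets chosen, and
$P_\Lambda(0)$ is the topological entropy of the flow on $\Lambda$.
\end{lemma}

\noindent{\sc Proof.} See Appendix \ref{app}.

\medskip\noindent
This is a relative, or quenched, pressure in the spirit of \cite{LW}. Define
\begin{equation}
 \kappa(\Lambda)=\frac13\Bigl(\int_{-\infty}^{\infty}
 P_\Lambda(\beta)^{-3/2}\,d\beta\Bigr)^{-2},
 \label{kappa}
\end{equation}
with the value zero if the integral is infinite. Write $\kappa=\kappa(SM)$
and $\htop=P_{SM}(0)$.

\begin{theorem}\label{thm1}
Suppose that the geodesic flow of $g$ is Anosov, as it is when the
curvature is negative, and that $h$ is an immersion. Then:
\begin{itemize}
\item[(i)] $\kappa>0$, and both $T^{-3}\log N_T$ and $T^{-3}\log\Nm_T$
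converge to $\kappa$ in probability;
\item[(ii)] if $0<a<2$ and we count only paths with
$\sup_t|\dot x_t|\le T^a$, then the logarithms of both counts, divided by
$T^{1+a}$, converge to $\htop$ in probability.
\end{itemize}
\end{theorem}

\noindent The proof is completed at the end of Section \ref{S3}.

\medskip\noindent
{\sc Remarks.} (i) The constant does not depend on $\mu$, $U$ or $\varphi$.
Replacing $h$ by $h/\varepsilon$, which corresponds to observation noise of
size $\varepsilon$, multiplies it by $\varepsilon^{-2}$. Thus more accurate
observations give more local minima.

\noindent (ii) Let $D=\sup|f|^2$. Jensen's inequality gives
$P_{SM}(\beta)\le\htop+\half D\beta^2$, and $P_{SM}(\beta)/\beta$ is
non-increasing for $\beta>0$. Using the first fact up to
$\beta=(2\htop/D)^{1/2}$ and the second beyond it, we get
$\kappa\le D\htop^2/48$ for any metric. In particular $\kappa=0$ when
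$\htop=0$.

\section{Bounding the number of stationary paths.}\label{S2}
Call a solution of \eqref{ode}--\eqref{bc} non-degenerate if the
linearized boundary value problem has only the zero solution. At a
non-degenerate local minimum the second variation is positive definite, so
no second-order test can reject it.

\begin{theorem}\label{thm2}
Let $g$ be any smooth metric, $h$ an immersion, and $\eta>0$. With high
probability all stationary paths are non-degenerate, and
$\log N_T\le(\kappa+\eta)T^3$.
\end{theorem}

\noindent{\sc Proof.} Let $\Sigma\subset TM$ be the graph of
$\mu+\nabla\varphi$, and write $P=P_{SM}$. We shall show that for all
$C_1$ and $\eta>0$, with high probability,
\begin{equation}
 {\rm vol}_n\bigl(\Phi_{0,T}(\Sigma)\cap\{|\dot x|\le C_1\}\bigr)
 \le e^{(\kappa+\eta)T^3}.
 \label{vol}
\end{equation}

\step{Step 1: the bound \eqref{vol} is enough.}
Put $\tau=1/T$ and $Y^\theta_t=Y_t+\theta(t-T+\tau)^+/\tau$ for
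$\theta\in\R^d$. Let $\Theta(x,\theta)$ be the state at time $T-\tau$ of
the solution driven by $Y^\theta$ which ends at $(x,\mu(x))$. By
\eqref{ode}, $\Theta$ converges in probability, in $C^1$ on compact sets, to
\[
 (x,\theta)\mapsto\bigl(x,\ \mu(x)+\nabla(\theta\cdot h)(x)\bigr).
\]
This is a submersion because $h$ is an immersion. Hence, with high
probability, the set
$Z=\Theta^{-1}(\Phi_{0,T-\tau}(\Sigma))\cap\{|\theta|<1\}$ is a
$d$-dimensional manifold. By the coarea formula its volume is at most a
constant times the left side of \eqref{vol} at time $T-\tau$, for a
suitable $C_1$.

The stationary paths for $Y^\theta$ are the points of $Z$ above $\theta$.
The area formula gives $\int_{|\theta|<1}N_T(Y^\theta)\,d\theta\le{\rm vol}\,Z$,
and by Sard's theorem they are all non-degenerate for almost every $\theta$.
Now take $\theta$ uniform on $\{|\theta|\le\tau\}$, independently of $Y$.
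By Markov's inequality, $N_T(Y^\theta)\le T^{d+1}{\rm vol}\,Z$ with high
probability. The shift has Cameron--Martin norm at most $\sqrt\tau$, so the
total variation distance between the laws of $Y^\theta$ and $Y$ tends to
zero. The theorem therefore follows from \eqref{vol}.

\step{Step 2: the speed.}
Let $R\ge1$, and consider a time step of length $1/(RT^2)$ on which
$|\dot x|\le RT^2$ and $Y$ has oscillation $\omega\le1$. Since $\Omega$ is
skew, \eqref{ode} shows that $|\dot x|$ varies by at most
$C(\omega+1/(RT^2))$ in this step. There are $RT^3$ steps, and the
oscillations of $W$ on them are independent, of size $(RT^2)^{-1/2}$. By
the law of large numbers they add up to at most $C\sqrt R\,T^2$. We can
therefore fix $R$ so large that the following holds with high probability,
for each fixed integer $m$. Along every solution starting on $\Sigma$, the
rescaled speed $\nu=|\dot x|/T^2$ stays below $R$, and it varies by at most
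$R/m$ on each interval $[kT/m,(k+1)T/m]$.

We need a finer estimate when $\nu$ is bounded away from zero. On a step
$[t_0,t_1]$ of length at most $T^{-2}$, write $e=\dot x/|\dot x|$. Then
$d|q|/dt=|\dot x|\,y\cdot\nabla^2h(e,e)+O(1)$, and
$|\dot x|=|q|+y\cdot f(e)+O(T^{-2})$, so that
\begin{equation}
 |\dot x_{t_1}|-|\dot x_{t_0}|=y_{t_1}\cdot f(e_{t_1})
 +\int_{t_0}^{t_1}|\dot x|\,y\cdot\nabla^2h(e,e)\,dt+O(T^{-2}).
 \label{dspeed}
\end{equation}
Evaluated along a geodesic, the first two terms on the right add up to
$\int f(e)\cdot dY$ exactly.

\step{Step 3: volume in a tube.}
Divide velocities by $T^2$ and multiply time by $T^2$, so that the horizon
becomes $T^3$. Over any bounded interval of rescaled time on which $Y$
oscillates by at most $1$, the flow differs from the geodesic flow of $TM$
by $O(T^{-2})$, in every $C^k$ norm on $\{\nu\le R+2\}$. With high
probability this applies to all intervals of any fixed length.

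We claim that for each $\eta>0$ there is $\delta_0>0$ with the following
property. Take any function from $[0,T^3]$ to $\{\nu\le R+1\}$, and the
points of $\Sigma$ whose rescaled trajectories stay within $\delta_0$ of
it. For large $T$, the image of these points under $\Phi_{0,T}$ has volume
at most $e^{\eta T^3}$.

We use Yomdin's lemma \cite{yomdin}, in the form given by Gromov
\cite{gromov}. If $F:[0,1]^n\to\R^{2n}$ has $k$th derivative bounded by
$K\ge1$, then the preimage of a unit ball is covered by the images of at
most $C_kK^{n/k}$ maps $\chi:[0,1]^n\to[0,1]^n$, for each of which the
derivatives of $F\circ\chi$ of orders $1,\dots,k$ are bounded by $1$.

Cut $[0,T^3]$ into intervals with lengths between $L$ and $2L$. In charts
magnified by $1/\delta_0$, with $\delta_0$ small depending on $k$ and $L$,
the flow over one interval has derivatives of orders $1,\dots,k$ bounded by
$Ce^{CL}$. Applying the lemma at the end of each interval, and discarding
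pieces which miss the prescribed ball, multiplies the number of pieces by at
most $C_k'e^{CLn/k}$. This is below $e^{\eta L/2}$ if first $k$ and then
$L$ are large. The initial number of pieces is bounded, and each final piece
has volume $O(T^{2n})$ in the original units. This proves the claim.

\step{Step 4: counting tubes.}
Fix $\eta$ small and $\beta_0$ large. We choose, in this order, $\nu_*$
small, $\delta$ small, $\ell$ large and $m$ large, and then let
$T\to\infty$. For a trajectory contributing to \eqref{vol}, let $\nu_k$ be
its rescaled speed at time $kT/m$, rounded down to a multiple of $m^{-2}$.
Then $\nu_0=\nu_m=0$. The number of possible sequences $(\nu_k)$ is
independent of $T$, so we may fix one. Cut the $k$th interval into
$T^3/(m\ell)$ blocks of rescaled length $\ell$, changing $\ell$ by $o(1)$
to make this an integer.

Suppose that $\nu_k<\nu_*$. On $\{\nu\le2\nu_*\}$ the geodesic flow up to
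time $\ell$ has Lipschitz constant at most $C(\nu_*)e^{C\nu_*\ell}$. In
each block, therefore, $e^{\eta\ell}$ orbit segments suffice to approximate
every trajectory to within $\delta_0$.

Suppose that $\nu_k\ge\nu_*$. In block $b$ the trajectory stays within
$C\delta<\delta_0$ of the geodesic of speed $\nu_k$ whose initial direction
is some $u_b\in E(\nu_k\ell,\delta)$. Let $H^b$ be $H_{\nu_k\ell}$ computed
from the Brownian motion
\[
 s\mapsto(\nu_kT^2)^{1/2}\bigl(W_{t_b+s/(\nu_kT^2)}-W_{t_b}\bigr),
\]
where $t_b$ is the start of the block. Replacing the trajectory by this
geodesic in \eqref{dspeed} causes an error $O(\delta\omega)$ in a step with
oscillation $\omega$. Also $Y-W$ is Lipschitz. Summing over the steps, we
obtain with high probability
\begin{equation}
 T^{-3}\sum_bH^b(u_b)=\nu_k^{1/2}(\nu_{k+1}-\nu_k)
 +O(\delta/m+m^{-2}),
 \label{constraint}
\end{equation}
with a constant depending on $\nu_*$ but not on $\delta$, $\ell$ or $m$.
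The blocks are independent, so Lemma \ref{lem1} and Chebyshev's inequality
give, for each $|\beta|\le\beta_0$, with high probability
\[
 \sum_b\log\sum_u e^{\beta H^b(u)}\le\frac{T^3}{m}\,\nu_k\tilde P(\beta),
 \qquad \tilde P\equiv P+\eta .
\]
Hence the number of sequences $(u_b)$ satisfying \eqref{constraint} is at most
\[
 \exp\Bigl(T^3\bigl\{\nu_k\tilde P(\beta)/m
 -\beta\nu_k^{1/2}(\nu_{k+1}-\nu_k)+\eta/m\bigr\}\Bigr).
\]

Let $w$ be the piecewise linear function on $[0,1]$ with
$w(k/m)=\nu_k^{1/2}$, and let
$\tilde S(\alpha)=\min_{|\beta|\le\beta_0}\{\tilde P(\beta)-\alpha\beta\}$.
For the best $\beta$, the expression in braces is at most
$\int_{k/m}^{(k+1)/m}w^2\tilde S(2\dot w)\,dt+2\eta/m$. Over the intervals
with $\nu_k<\nu_*$ the integral of $w^2\tilde S(2\dot w)$ is at least
$-2\beta_0\int w^2|\dot w|\ge-C\beta_0\sqrt{\nu_*}\ge-\eta$. Altogether,
the number of tubes required is at most
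\begin{equation}
 \exp\Bigl(T^3\Bigl\{\int_0^1w^2\tilde S(2\dot w)\,dt+4\eta\Bigr\}\Bigr).
 \label{tubes}
\end{equation}

\step{Step 5: the variational problem.}
Let $\bar w=\max w$ and $c=\bar w\tilde P(0)^{1/2}$. For
$0\le z\le\bar w$, let $\beta(z)$ be the largest $\beta\in[0,\beta_0]$ with
$z^2\tilde P(\beta)\le c^2$. Then
$w^2\tilde S(2\dot w)\le c^2-2w^2\beta(w)|\dot w|$. Since $w$ crosses every
level in $(0,\bar w)$ at least twice, Fubini's theorem gives
\[
 \int_0^1w^2\tilde S(2\dot w)\,dt\le c^2-4\int_0^{\bar w}z^2\beta(z)\,dz
 =c^2-\frac23c^3\tilde J\le\frac1{3\tilde J^2},
\]
where $\tilde J=\int_{-\beta_0}^{\beta_0}\tilde P^{-3/2}d\beta$. The right
side tends to $\kappa$ as $\eta\to0$ and $\beta_0\to\infty$. Together with
\eqref{tubes} and Step 3, this proves \eqref{vol}.\hfill$\square$

\medskip\noindent
{\sc Remark.} Only Step 1 needs $h$ to be an immersion. For arbitrary $h$,
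replace $\varphi$ by $\varphi+\theta\cdot\iota$, where $\iota$ is an
immersion of $M$ in a Euclidean space and $\theta$ is uniform on a ball,
independently of the data. Apply \eqref{vol} in reversed time, and average
over this $\theta$ as in Step 1. The conclusion of Theorem \ref{thm2} then
holds for the randomized prior.

\section{Constructing stationary paths.}\label{S3}
By a {\em basic set} we mean a compact, locally maximal, transitive
hyperbolic set of the geodesic flow. For a topologically mixing basic set
$\Lambda$ we use two standard facts \cite[Chapters 17--18]{KH}.
\begin{itemize}
\item {\em Specification.} For each $\delta'>0$ there is a gap $\ell$ such
that any finite list of orbit segments in $\Lambda$, assigned to time
intervals at least $\ell$ apart, is followed to within $\delta'$ on those
intervals by a single orbit in $\Lambda$.
\item {\em Exponential closeness.} If the orbits of $u,u'\in\Lambda$ stay
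within a small $\delta'$ during $[-L,L]$, then $u$ is within $Ce^{-cL}$ of
$G^su'$ for some $|s|\le C\delta'$.
\end{itemize}
The stable and unstable spaces consist of normal Jacobi fields. Such a
space is {\em transverse} at $u$ if none of its non-zero members vanishes
at time $0$. A point of $M$ is a {\em peak} if it is a strict local maximum
of $\lambda\cdot h$ for some $\lambda\in\R^d$.

\begin{theorem}\label{thm3}
Let $\Lambda$ be a topologically mixing basic set. Suppose that there are
$u_-,u_+\in\Lambda$, based at peaks $x_-,x_+$, with the stable space
transverse at $u_-$ and the unstable space transverse at $u_+$. Then
$\kappa(\Lambda)>0$, and for each $\eta>0$, with high probability,
\[
 \log N_T\ge(\kappa(\Lambda)-\eta)T^3 .
\]
If the geodesics of $\Lambda$ have no conjugate points, the same bound holds
for $\Nm_T$.
\end{theorem}

Here $h$ need not be an immersion. The proof uses two lemmas. Write
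$P=P_\Lambda$, and
\[
 \alpha_*=\lim_{\beta\to\infty}\frac{P(\beta)}\beta,\qquad
 S(\alpha)=\inf_\beta\{P(\beta)-\alpha\beta\},\qquad
 \psi_u(\xi)=\frac{H_L(G^\xi u)}L .
\]
The function $S$ is even and concave, and finite on $(-\alpha_*,\alpha_*)$.
We think of $\psi_u(\xi)$ as the mean force exerted by the noise on an orbit
segment which has been slid a distance $\xi$ along itself. The first lemma
supplies many segments on which this force has a prescribed value and is
increasing in $\xi$. The second property will make our paths stable against
sliding.

\begin{lemma}\label{lem2}
Under the hypotheses of Theorem \ref{thm3}, $\alpha_*>0$ and $P(0)>0$. For
$|\alpha|<\alpha_*$ and $\eta>0$ there are $c,\delta>0$ such that, for all
large $L$, the following hold with probability at least $1-e^{-cL}$:
\begin{itemize}
\item[(i)] $\|W\|_L\le C_0L$, where $C_0$ depends only on $d$, and each term
of $\|W\|_L$ is at most $\sqrt L$;
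\item[(ii)] there is an $(L,\delta)$-separated set of at least
$e^{L(S(\alpha)-\eta)}$ vectors $u\in\Lambda$ with
$|\psi_u(0)-\alpha|\le\eta$ and $\psi_u'(0)\ge c$.
\end{itemize}
\end{lemma}

\noindent{\sc Proof.} See Appendix \ref{app}.

\medskip\noindent
The second lemma lets us hold the ends of a path. We call the event which it
provides an {\em anchor}. A unit time interval on which $W$ oscillates by at
most $1$ is called {\em quiet}.

\begin{lemma}\label{lem3}
Let $x_*$ be a peak, $B$ a sufficiently small closed ball about it, and
$C_1<\infty$. There are $\tau\in(0,1)$ and an event of positive probability,
determined by the increments of $W$ on an interval $I$ of length $\tau$, on
which the following holds. Suppose that a path minimizes, among paths
$I\to B$, the action over $I$ plus a function of the two endpoints whose
oscillation is at most $C_1$. Then it does not meet $\partial B$.
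\end{lemma}

\noindent{\sc Proof.} Let $\varepsilon$ be the radius of $B$. The function
$k(x)=\lambda\cdot(h(x_*)-h(x))$ is non-negative on $B$, and is at least
some $k_0>0$ outside the concentric ball of radius $\varepsilon/2$. Take
$I=[0,\tau]$, and the event that $|W_t-W_0-K\lambda t/\tau|\le1$ on $I$.
Integration by parts shows that the action of a path in $B$ exceeds that of
the constant path $x_*$ by at least
\[
 \frac14\int_I|\dot x|^2dt+\frac K\tau\int_Ik(x_t)\,dt-C ,
\]
with $C$ independent of $K$ and $\tau$. If the path meets $\partial B$, this
is at least $\min\{\varepsilon^2/(16\tau),Kk_0\}-C$, which exceeds $C_1$ for
large $K$ and small $\tau$.\hfill$\square$

\medskip\noindent
{\sc Proof of Theorem \ref{thm3}.} By Lemma \ref{lem2}, the integral
$J=\int P^{-3/2}d\beta$ is finite, so $\kappa(\Lambda)>0$.

\step{Step 1: the speed profile.}
Define a concave function $w_0$ on $[0,1]$, vanishing at both ends, by the
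parametrization
\[
 t=J^{-1}\int_\beta^\infty P^{-3/2},\qquad w_0=J^{-1}P(\beta)^{-1/2}.
\]
Almost everywhere $2\dot w_0=P'(\beta)$ and $S(2\dot w_0)=P-\beta P'$. An
integration by parts gives
\[
 \int_0^1w_0^2S(2\dot w_0)\,dt=J^{-3}\int(P-\beta P')P^{-5/2}d\beta
 =\frac1{3J^2}=\kappa(\Lambda).
\]
Multiply $w_0$ by a constant just below $1$, and interpolate linearly on a
fine grid. This gives a concave piecewise linear $w_1$, vanishing only at
the ends, with $|2\dot w_1|<\alpha_*$ and with $\int w_1^2S(2\dot w_1)$ as
close to $\kappa(\Lambda)$ as we wish.

Fix $w_1$ and a small $\eta$. Let $c,\delta$ serve in Lemma \ref{lem2} for
the finitely many values $2\dot w_1\pm2\eta$. Fix $\rho<1$, less than a
tenth of the injectivity radius. We shall choose, in this order, $r$ small,
$\delta'$ small, $m$ large and $v_*$ large. The constants $C$ below do not
depend on these four. Until Step 6, $o(1)$ denotes a quantity which tends to
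zero as $v_*\to\infty$, uniformly in large $T$.

\step{Step 2: anchors and blocks.}
Let $B_\pm$ be the closed ball of radius $v_*^{-2}$ about $x_\pm$. Examine
successive disjoint time intervals, starting from $0$, until a quiet
interval is followed at once by an anchor for $B_-$. Let $t_-$ be the end of
this anchor. Define $t_+$ in the same way, working backwards from $T$ with
$B_+$. The constant $C_1$ for the anchors depends only on the model, and is
identified in Step 5. The variables $t_-$ and $T-t_+$ are tight, and given
$t_-<t_+$ the increments of $W$ between them are Brownian. Put
$T'=t_+-t_-$ and
\[
 w(t)=\sqrt{v_*}+T'w_1\bigl((t-t_-)/T'\bigr).
\]

Cut $[t_-,t_+]$ into blocks $I_j$, on each of which $\int w\,dt$ has the
same value $K\in[1,2]$. Let $V_j$ and $\alpha_j$ be the values of $w^2$ and
$2\dot w$ at the start of $I_j$, and let $L_j=V_j|I_j|$. Then
\begin{equation}
 L_j=(K+o(1))V_j^{1/2},\qquad V_{j+1}-V_j=K\alpha_j .
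 \label{blocks}
\end{equation}
The second identity may fail, by $O(1)$, for the boundedly many blocks which
contain a corner of $w$.

Let $W^j$ be the Brownian motion on $[0,L_j]$ obtained from $W$ on $I_j$ by
Brownian scaling. We assume from now on that each $W^j$ satisfies Lemma
\ref{lem2} for both values $\alpha_j\pm2\eta$. The probability that this
fails is at most
\begin{equation}
 2\sum_je^{-cL_j}\le C\int_{t_-}^{t_+}w\,e^{-cw/2}\,dt=o(1).
 \label{fail}
\end{equation}

\step{Step 3: the geodesics.}
For each block other than the first and the last, choose in turn a vector
$u_j$ from one of its two families. Use the family for $\alpha_j-2\eta$ if
$\sum_{i<j}(\psi_{u_i}(0)-\alpha_i)$ is positive, and the other family if
not. These partial sums then stay in $[-3\eta,3\eta]$.

Lay intervals of lengths $L_j$ end to end, starting at $0$. Specification
gives a unit speed geodesic $\gamma$, with $\gamma'\in\Lambda$, which
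follows the orbit of $u_j$ to within $\delta'$ on the $j$th interval, apart
from a gap of fixed length at its end. On the first interval we make it
follow the orbit which starts at $u_-$, and on the last the orbit which ends
at $u_+$. In these two cases we also make it follow for an equal length
beyond the end. By exponential closeness, each of $x_\pm$ is then within
$Ce^{-c\sqrt{v_*}}$ of a point of $\gamma$ whose parameter is within
$C\delta'$ of the corresponding end.

Let $s(t)$ be the continuous function with $s(t_-)=0$ and slope $V_j$ on
$I_j$. By \eqref{parts}, \eqref{blocks} and Lemma \ref{lem2}(i), for
$|\xi|\le1$,
\[
 \int_{I_j}f\bigl(\gamma'(s(t)+\xi)\bigr)\cdot dW_t
 =K\psi_{u_j}(\xi)+O(\delta')+o(1).
\]
We have $\psi'_{u_j}(0)\ge c$ and $|\psi_{u_j}''|\le C$. Take $r$ small, and
$\delta'$ much smaller than $cr$. Then for any $p$ consecutive blocks
\begin{equation}
 \pm\sum_j\Bigl\{\int_{I_j}f\bigl(\gamma'(s(t)\pm r)\bigr)\cdot dW_t
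 -(V_{j+1}-V_j)\Bigr\}\ge\half\,pcr-C .
 \label{push}
\end{equation}
The end blocks and the corners are absorbed in $C$.

\step{Step 4: eliminating the normal directions.}
Subdivide the blocks by nodes $t_-=t_0<\dots<t_N=t_+$, so that the
increments of $s_i=s(t_i)$ lie in $[\rho/2,\rho]$. Let
$\Delta_i=t_{i+1}-t_i$ and $v_i=(s_{i+1}-s_i)/\Delta_i$. Consider the points
\[
 x_i=\exp_{\gamma(s_i+\xi_i)}z_i,\qquad|\xi_i|\le r,
\]
where $z_i\in\R^{n-1}$ is a small normal vector, written in a parallel frame.
By Step 3, all points of $B_-$ and $B_+$ have this form, for $i=0$ and $i=N$
respectively, with $|\xi_i|\le r/2$ and $|z_i|\le Cv_*^{-2}$.

Rescale $[t_i,t_{i+1}]$ to unit length and multiply the action over it by
$\Delta_i$. The result is the kinetic energy plus a smooth perturbation of
size $O(\Delta_i)$, because $Y$ oscillates by at most $1$ there. By the
implicit function theorem there is a unique stationary path from $x_i$ to
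$x_{i+1}$ near the short geodesic $c_i$ which joins them. It minimizes the
action in a fixed neighbourhood of $c_i$, and its action is
\begin{equation}
 a_i=\frac{{\rm dist}(x_i,x_{i+1})^2}{2\Delta_i}
 -\int\langle\mu,\dot c_i\rangle\,dt-\int h(c_i)\cdot dY+O(\Delta_i).
 \label{ai}
\end{equation}
The error bound holds in $C^3$ as a function of the endpoints. Put
$a=\sum_ia_i$.

Let $Q$ be the Hessian in $z$, at $\xi=z=0$, of the length of the broken
geodesic through the $x_i$. Up to sign, $(Qz)_i$ is the jump at $s_i$ in the
derivative of the broken Jacobi field with values $z_i$. There is
$\vartheta<1$ such that
\begin{equation}
 |z_i|\le C\Bigl(\vartheta^i|z_0|+\vartheta^{N-i}|z_N|
 +\sum_{0<l<N}\vartheta^{|i-l|}|(Qz)_l|\Bigr).
 \label{green}
\end{equation}
To see this, split each jump into its stable and unstable parts, and
propagate the first forwards and the second backwards. This gives a field
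with the required jumps, bounded by the sum in \eqref{green}. What remains
is a stable plus an unstable Jacobi field. By transversality near $u_\pm$,
the first is controlled by its value at $s_0$, and the second by its value
at $s_N$. Each is exponentially small at the other end, so the two boundary
values determine them, and \eqref{green} follows.

The kinetic term of \eqref{ai} has zero $z$-gradient at $z=0$, for every
$\xi$. Also $v_{i-1}/v_i=1+o(1)$. Hence the map
$z\mapsto(v_i^{-1}\partial a/\partial z_i)_{0<i<N}$ has $i$th component
$O(1/v_i)$ at $z=0$. For $z=o(1)$, its derivative is tridiagonal and differs
from $Q$ by $O(r)+o(1)$ in each entry. By \eqref{green}, $Q$ with prescribed
end values has a bounded inverse in the norm $\sup_iv_i|z_i|$. The
contraction mapping theorem now solves $\partial a/\partial z_i=0$,
$0<i<N$, with
\[
 |z_i|\le C/v_i ,
\]
smoothly in $x_0\in B_-$, $x_N\in B_+$ and
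$(\xi_i)_{0<i<N}\in[-r,r]^{N-1}$. Let $\bar a$ be the resulting function of
these variables. Its partial derivatives are those of $a$.

Let $\xi(t)$ interpolate the $\xi_i$ linearly, let $\zeta_i$ be its slope on
$[t_i,t_{i+1}]$, and let $\chi_i$ be the hat function at $t_i$.
Differentiating \eqref{ai}, we obtain for $0<i<N$
\begin{gather}
 \partial\bar a/\partial\xi_i=\zeta_{i-1}-\zeta_i+\Gamma_i,\label{grad}\\
 \Gamma_i=\int\chi_i(t)f\bigl(\gamma'(s(t)+\xi(t))\bigr)\cdot dW_t
 -(v_i-v_{i-1})+O(1/v_i).\nonumber
\end{gather}
Indeed, at $z=0$ the two terms involving $\mu$ cancel. The effect of $z$ is
$O(v_i|z|^2+|z|)$, with $z$ taken at the neighbouring nodes, and replacing
$Y$ by $W$ costs $O(\Delta_i)$.

Consider the sum of the $\Gamma_i$ over a run of nodes covering $p\le m$
whole blocks and at most two partial ones. By \eqref{parts} it is $O(p+1)$,
whatever $\xi$ may be. If $\xi_i=r+o(1)$ along the run, then \eqref{parts}
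and \eqref{push} show that it is at least $\half pcr-C$. If
$\xi_i=-r+o(1)$, it is at most $-\half pcr+C$.

\step{Step 5: minimization.}
We minimize the sum of $\bar a$, the prior term, and the action over
$[0,t_-]\cup[t_+,T]$. The variables are the $\xi_i\in[-r,r]$, $0<i<N$, and
the two outer paths. The outer paths must lie in $B_\pm$ during the anchors,
and their values at $t_\mp$ are the nodes $x_0$ and $x_N$. A minimizer
exists by the direct method. We show that no constraint is active at it.

On a quiet interval every path has action at least $-C$, and any two points
are joined by a path of action at most $C$. The gradient of $\bar a$ in
$x_0$ or $x_N$ is $O(v_*)$, so moving either within its ball changes
$\bar a$ by at most $1$. Hence the minimum of all the terms outside one
anchor, as a function of the endpoints of that anchor, has oscillation
bounded by a constant of the model. This is our $C_1$, and Lemma \ref{lem3}
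shows that the constraints $B_\pm$ are inactive.

Suppose that $\xi_k=r$ for some $0<k<N$, and that more than $m+1$ blocks lie
to the right of $t_k$. Then $\zeta_{k-1}\ge0$. Wherever $\xi_i>-r$,
minimality gives $\partial\bar a/\partial\xi_i\le0$. So by \eqref{grad},
\[
 \zeta_i\ge\Gamma_k+\dots+\Gamma_i
\]
for as long as $\xi$ has not reached $-r$. Up to the end of the next $m$
whole blocks, this is at least $-Cm$. These blocks have total duration
$o(1)$, so by induction $\xi=r+o(1)$ throughout them. It follows that
$\zeta_i\ge\half(p-1)cr-C$ in the $p$th whole block, and that
$\zeta_i\ge-C$ in the initial partial block. The durations of these blocks
agree up to a factor $1+o(1)$. If $m$ is a large enough multiple of
$1/(cr)$, the total increment of $\xi$ is therefore positive. This
contradicts $\xi\le r$.

If too few blocks lie to the right, we argue leftwards, using $\zeta_k\le0$
and $\zeta_{i-1}\le-(\Gamma_i+\dots+\Gamma_k)$. The case $\xi_k=-r$ is the
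same, with all the inequalities reversed.

Thus the first variation vanishes in every variable, and the concatenated
path solves \eqref{ode}--\eqref{bc}. Suppose now that $\gamma$ has no
conjugate points. Then $Q$, restricted to the interior nodes, is positive
definite, and its eigenvalues are bounded away from zero by \eqref{green}.
The tridiagonal matrix
$\bigl((v_iv_l)^{-1/2}\partial^2a/\partial z_i\partial z_l\bigr)$ is a small
perturbation of it, so it is positive definite too. Both eliminations in
Step 4 were therefore local minimizations, and our path is a local minimizer
of $A_T$.

\step{Step 6: the count.}
Two different sequences $(u_j)$ use the same family in the first block where
they differ. Their geodesics are therefore at least $\delta/2$ apart in $SM$
at some time.\footnote{The separation might occur only in the final gap. To
exclude this, thin each family so that it is separated before the gap. Since
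the gap has fixed length, this loses a bounded factor, which is absorbed in
$e^{\eta L_j}$.} Our path is within $2r$ of $\gamma(s_i)$ at each time
$t_i$, and a short geodesic depends smoothly on its endpoints. For $r$ small
compared with $\delta$, different sequences thus give different paths. The
logarithm of their number is at least
\[
 \sum_jL_j\bigl(S(\alpha_j)-\eta'\bigr)
 =T^3\int_0^1w_1^2\bigl(S(2\dot w_1)-\eta'\bigr)\,dt+o(T^3),
\]
where $\eta'\to0$ as $\eta\to0$. The probability \eqref{fail} can be made as
small as we wish by increasing $v_*$, and this proves the theorem.
\hfill$\square$

\bigskip\noindent
{\sc Proof of Theorem \ref{thm1}.} An Anosov geodesic flow is topologically
mixing and has no conjugate points, and its stable and unstable spaces are
everywhere transverse \cite{kling,KH}. If $x_*$ maximizes $|h|$ and
$\lambda=h(x_*)$, then
\begin{equation}
 \lambda\cdot h(x)\le|\lambda|^2-\half|h(x)-\lambda|^2 .
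 \label{peak}
\end{equation}
An immersion is locally injective, so $x_*$ is a peak. Part (i) follows from
Theorems \ref{thm2} and \ref{thm3}, with $\Lambda=SM$.

For the upper bound in (ii), use Steps 1 and 3 of Section \ref{S2}. Restrict
them to trajectories which obey the speed limit, and rescale by $T^a$ in
place of $T^2$. For large $\ell$, the orbit segments of duration $\ell$ in
the unit ball bundle are approximated to within $\delta_0/2$ by
$e^{(\htop+\eta)\ell}$ of them. So $\exp\{(\htop+2\eta)T^{1+a}\}$ tubes
suffice.

For the lower bound, repeat the construction above with a different $w$. Let
it rise from $\sqrt{v_*}$ with slope $\alpha_*/4$ until $w^2=(1-\eta)T^a$,
stay constant, and descend symmetrically. The ramps take time $o(T)$, the
bound \eqref{fail} still holds, and $S(0)=\htop$. Between the nodes the speed
is $v_i(1+O(r))+O(1)$. On the outer intervals it is bounded in probability,
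by \eqref{ode}, \eqref{bc} and the tightness of their lengths. So the paths
obey the limit if $r$ is small, and Step 6 gives the result.\hfill$\square$

\medskip\noindent
{\sc Remark.} For an Anosov metric, the lower bounds need only that $h$ has
a peak. With the randomized prior of Section \ref{S2}, Theorem \ref{thm1}
therefore holds even for a scalar observation, provided that $h$ has a
strict local maximum or minimum.

\section{Periodic coefficients, and other metrics.}\label{S4}
No metric on a torus is Anosov, but Theorem \ref{thm3} needs only a
hyperbolic subset. We write $\log N_T\asymp T^3$ if there are
$0<c<C<\infty$ such that $cT^3\le\log N_T\le CT^3$ with high probability,
and similarly for other counts and powers.

\begin{theorem}\label{thm4}
Suppose that $h$ is an immersion and that $|h|$ is constant. Then:
\begin{itemize}
\item[(i)] if $n=2$, then $\log N_T\asymp T^3$ when $\htop>0$, and
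$T^{-3}\log N_T\to0$ in probability when $\htop=0$;
\item[(ii)] if $M$ is the two-dimensional torus, then $\log\Nm_T\asymp T^3$
for a $C^\infty$-open and dense set of metrics;
\item[(iii)] for any $M$ with $n\ge2$, $\log N_T\asymp T^3$ for a
$C^2$-dense set of smooth metrics.
\end{itemize}
\end{theorem}

\noindent{\sc Proof.} The upper bounds come from Theorem \ref{thm2}. By
\eqref{peak} every point is a peak. Along any hyperbolic orbit, the stable
and unstable spaces are Lagrangian families of Jacobi fields, so they are
transverse except at isolated times. It therefore suffices to find a mixing
basic set, which in case (ii) must be free of conjugate points.

By Bowen \cite{bowen}, a basic set which is not mixing is a suspension with
a constant roof $\ell$. It then carries a continuous phase in
$\R/\ell{\mathbb Z}$, which advances at unit rate under the flow and is
constant on strong stable and strong unstable leaves.

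When $n=2$ this is possible only for a single closed orbit. Otherwise the
local product structure gives a small non-degenerate rectangle in a
transversal, with stable and unstable sides and with corners in the set.
Follow its sides along strong leaves. We return to the starting orbit with a
small time shift, which the phase forces to be zero. But the contact form
vanishes on strong leaves, so by Stokes' theorem the size of the shift is
the symplectic area of the rectangle, which is not zero.

For (i), positive entropy gives a basic set other than a closed orbit, by
Katok's theorem for three-dimensional flows \cite{katok,LY}.

For (iii), Contreras \cite{contreras} shows that such a basic set exists for
a $C^2$-open and dense set of smooth metrics. It persists under
perturbation. A small conformal change makes the lengths of two of its closed
geodesics incommensurable, which rules out a constant roof.

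For (ii), start with a metric whose closed geodesics are non-degenerate and
whose heteroclinic intersections are transversal. Such metrics are
$C^\infty$-dense \cite{CP}. The shortest closed geodesics in a primitive
homotopy class are then finite in number and hyperbolic. By Morse's theorem
\cite{bangert}, their lifts to the plane are length-minimizing, and two
neighbouring lifts are joined, in each direction, by a length-minimizing
heteroclinic geodesic. On the torus we obtain a transversal cycle without
conjugate points.

Along such geodesics a non-zero Jacobi field which vanishes somewhere is
unbounded in both directions \cite{green}. So the stable space is transverse
on the whole cycle. By the Birkhoff--Smale theorem, every neighbourhood of
the cycle contains a basic set other than a closed orbit. If the
neighbourhood is small, the stable space is transverse on this set too. Each
of its geodesics then has a normal Jacobi field with no zeros, and hence no
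conjugate points, by Sturm's theorem. The basic set and the transversality
persist under small changes of the metric, which gives openness.
\hfill$\square$

\medskip\noindent
{\bf Example.} Suppose that two diffusing phases are observed through
\[
 h(x)=(\cos x_1,\ \sin x_1,\ \cos x_2,\ \sin x_2).
\]
For an open dense set of periodic diffusion matrices, the action has at
least $e^{cT^3}$ non-degenerate local minima with high probability, whatever
the smooth periodic drift and prior. The next result shows how different
matters are when the diffusion matrix is constant and the diffusion is
symmetrizable.

\begin{proposition}\label{prop1}
If $M$ is a flat torus, $\mu$ is a gradient and $h$ is an immersion, then
$\log N_T\asymp T$ and $\log\Nm_T\asymp T$.
\end{proposition}

\noindent{\sc Proof.} Here $\Omega=0$, and \eqref{ode} becomes the It\^o
equation $d\dot x=\nabla U_1\,dt-\nabla h\cdot dY$. Its linearization has
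bounded coefficients, so $\E\,{\rm vol}_n\Phi_{0,T}(\Sigma)\le e^{CT}$ for
$T\ge1$. Markov's inequality and Step 1 of Section \ref{S2} give the upper
bound.

For the lower bound, take a small ball $B$ about a peak. Consider the
pattern formed by three quiet intervals, separated by two anchors for $B$.
With high probability it occurs on at least $cT$ disjoint intervals.
Constrain the path to lie in $B$ during all these anchors. At each
occurrence, prescribe also whether the path between the two anchors, closed
up inside $B$, is contractible or winds once round a fixed generator. For
each prescription, minimize the action. As in Step 5 of Section \ref{S3},
the quiet intervals give the oscillation bound needed in Lemma \ref{lem3}.
So the constraints are inactive, and we obtain $2^{cT}$ distinct local
minima.\hfill$\square$

\section{Conclusions.}\label{conc}
The number of solutions of the least-action equations is governed by the
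geometry of the diffusion matrix. For an Anosov metric and an immersive
observation we have found its logarithm to leading order, and the order is
$T^3$. Discarding the solutions which fail the second-order test does not
change even the leading constant. Since each solution is determined by its
initial point, some of these initial points are within $e^{-cT^3}$ of each
other. This puts a size on the difficulty of shooting over long intervals.

The local minima which we construct are fast paths with large action, and we
make no claim about how often a particular algorithm will find one. The
results concern the continuous record of observations, and the growth rate
for data interpolated from a fixed mesh is a separate question. It also
remains open whether $T^{-3}\log N_T$ converges for metrics which are not
Anosov. For those covered by Theorem \ref{thm3}, with $h$ an immersion, we
have shown only that it lies asymptotically between $\kappa(\Lambda)$ and
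$\kappa(SM)$.

\appendix
\section{Appendix}\label{app}
{\sc Proof of Lemma \ref{lem1}.} Let $\delta'\ge2\delta$ and
$k=\lceil L'/L\rceil$. To each $u\in E(L',\delta')$ assign the $k$ points of
$E(L,\delta)$ whose orbits approximate, to within $\delta$, its successive
orbit segments of length $L$. This assignment is injective. By
\eqref{parts}, and because $\E\|W\|_L\le CL$,
\[
 L'p(L',\delta',\beta)\le kL\,p(L,\delta,\beta)+C|\beta|(\delta kL+L).
\]
Hence
\[
 \inf_Lp(L,\delta',\beta)\le\limsup_{L\to\infty}p(L,\delta',\beta)
 \le\inf_Lp(L,\delta,\beta)+C|\beta|\delta .
\]
Letting $\delta\to0$, and then $\delta'\to0$, proves the first two
statements. The same comparison applies to two different choices of
separated sets. The functions $p$ are even, convex and uniformly Lipschitz
in $\beta$, and $P_\Lambda=\lim_\delta\limsup_Lp$. This gives the uniformity,
the symmetry and the convexity. At $\beta=0$ we have the definition of
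topological entropy.\hfill$\square$

\bigskip\noindent
{\sc Proof of Lemma \ref{lem2}.} The function $f$ is not constant on
$\Lambda$. If it were, boundedness of $h$ would make the constant zero, and
$h$ would be constant along a geodesic through a peak. So there are
$u,u'\in\Lambda$ with $c_1=\E\max\{H_1(u),H_1(u')\}>0$.

Take unit intervals separated by the gap $\ell$ belonging to a precision
$\delta'$. On each, select whichever of the two segments has the larger
integral, and join the selections by specification. The resulting orbit is
independent of the noise in the gaps, which therefore contributes zero mean.
By \eqref{parts}, each unit interval contributes a mean of at least
$c_1-C\delta'$, which is positive for small $\delta'$. Thus
$\E\sup_\Lambda H_L\ge c_2L$ for large $L$, and so $P(\beta)\ge c_2|\beta|$.
This gives $\alpha_*>0$. The different selections are separated, so
$P(0)>0$ also.

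Statement (i) follows from the Gaussian tails of the oscillations. On the
event (i), the bound \eqref{parts} gives, for all $u$ and all $\xi,\xi'$,
\begin{equation}
 |\psi_u|+|\psi_u'|+|\psi_u''|\le C,\qquad
 \Bigl|\int_\xi^{\xi'}\psi_u\Bigr|\le C .
 \label{psib}
\end{equation}
The second bound holds because $f$ is the derivative of $-h$ along the flow.

For (ii), suppose first that $\alpha>0$ and $\eta<1$. Choose
$\alpha<\alpha_1<\alpha_2<\min\{\alpha_*,\alpha+\eta/2\}$, with
$S(\alpha_2)\ge S(\alpha)-\eta/8$. Choose $\beta_0$ with
$P(\beta_0)-\alpha_2\beta_0>P(0)+1$. By Lemma \ref{lem1} there is $\delta_1$
such that, for all large $L_0$, the smooth even function
$p=p(L_0,\delta_1,\cdot)$ is within $\eta/8$ of $P$ on $[0,\beta_0]$. Then
$p(\beta)-\alpha_2\beta$ has its minimum over $[0,\beta_0]$ at an interior
point $\beta$, where
\[
 p'(\beta)=\alpha_2,\qquad p(\beta)-\beta p'(\beta)\ge S(\alpha)-\eta/4 .
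\]

Take $\delta'$ much smaller than $\delta_1$ and $\alpha_2-\alpha_1$. Let
$\ell$ be its gap, and take $L_0$ much larger than $\ell$. Fill $[0,L]$ with
intervals of length $L_0$, separated by gaps of length $\ell$. In each
interval, independently, draw $u\in E(L_0,\delta_1)$ with probability
$\pi(u)$ proportional to $e^{\beta H_{L_0}(u)}$, computed from the noise in
that interval. Under the joint law of the noise and the draws, the pairs
$(H_{L_0}(u),-\log\pi(u))$ are independent and identically distributed. They
have exponential moments, and their mean is $L_0(p',\,p-\beta p')$.

By Cram\'er's bound and Markov's inequality, the following holds outside a
set of noise paths of probability $e^{-cL}$. The sequences of draws whose two
averages are within any fixed tolerance of the mean have total probability
at least $\frac12$. Each has probability at most
$e^{-L(S(\alpha)-\eta/2)}$, so there are at least
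$\frac12e^{L(S(\alpha)-\eta/2)}$ of them. Join each sequence by
specification. By \eqref{parts}, the shadowing and the gaps change $H_L$ by
at most $C(\delta'+\ell/L_0)L$, for all sequences at once, outside another
event of exponentially small probability. We obtain that many
$(L,\delta_1/2)$-separated vectors $u$ with $\psi_u(0)\ge\alpha_1$.

It remains to slide these vectors along the flow. By the second bound in
\eqref{psib}, $\psi_u\le\alpha$ somewhere in $[-R,0]$, where $R=C/\alpha$.
So $\psi_u$ crosses $[\alpha,\alpha_1]$ upwards within $[-R,0]$, and at some
point $\xi$ of the crossing $\psi_u'(\xi)\ge(\alpha_1-\alpha)/R$. By the
first bound in \eqref{psib}, we may move $\xi$ to a fixed finite grid,
keeping $|\psi_u(\xi)-\alpha|\le\eta$ and at least half of this slope. A
fixed fraction of our vectors share the same $\xi$. Their images under
$G^\xi$ are $(L,\delta)$-separated, for some $\delta$ depending on
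$\delta_1$ and $R$, and they satisfy (ii) when $L$ is large.

For $\alpha<0$, apply the first part of the argument to $-W$. This gives
vectors with $\psi_u(0)$ below $\alpha$ by a fixed margin, and the upward
crossing is found in $[0,R]$. For $\alpha=0$, use a small positive value, a
smaller $\eta$, and the continuity of $S$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{AMB} S.~Aubry, R.~S. MacKay and C.~Baesens. Equivalence of uniform
hyperbolicity for symplectic twist maps and phonon gap for Frenkel--Kontorova
models. {\em Physica D} 56, 1992.
\bibitem{bangert} V.~Bangert. Mather sets for twist maps and geodesics on
tori. {\em Dynamics Reported} 1, 1988.
\bibitem{BBM} G.~Ben Arous, P.~Bourgade and B.~McKenna. Landscape complexity
beyond invariance and the elastic manifold. {\em Comm. Pure Appl. Math.} 77,
2024.
\bibitem{BBHHR} J.~Berestycki, \'E.~Brunet, J.~W. Harris, S.~C. Harris and
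M.~I. Roberts. Growth rates of the population in a branching Brownian motion
with an inhomogeneous breeding potential. {\em Stochastic Process. Appl.}
125, 2015.
\bibitem{BT} S.~Bolotin and D.~Treschev. Unbounded growth of energy in
nonautonomous Hamiltonian systems. {\em Nonlinearity} 12, 1999.
\bibitem{bowen} R.~Bowen. Periodic orbits for hyperbolic flows. {\em Amer. J.
Math.} 94, 1972.
\bibitem{brocker} J.~Br\"ocker. Existence and uniqueness for variational data
assimilation in continuous time. arXiv:1805.09269.
\bibitem{CGG} E.~\c{C}ineli, V.~L. Ginzburg and B.~Z. G\"urel. Topological
entropy of Hamiltonian diffeomorphisms: a persistence homology and Floer
theory perspective. {\em Math. Z.} 308, 2024.
\bibitem{contreras} G.~Contreras. Geodesic flows with positive topological
entropy, twist maps and hyperbolicity. {\em Ann. of Math.} 172, 2010.
\bibitem{CP} G.~Contreras and G.~P. Paternain. Genericity of geodesic flows
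with positive topological entropy on $S^2$. {\em J. Differential Geom.} 61,
2002.
\bibitem{FLRT} Y.~V. Fyodorov, P.~Le Doussal, A.~Rosso and C.~Texier.
Exponential number of equilibria and depinning threshold for a directed
polymer in a random potential. {\em Ann. Physics} 397, 2018.
\bibitem{GT} V.~Gelfreich and D.~Turaev. Unbounded energy growth in
Hamiltonian systems with a slowly varying parameter. {\em Comm. Math. Phys.}
283, 2008.
\bibitem{green} L.~W. Green. Surfaces without conjugate points. {\em Trans.
Amer. Math. Soc.} 76, 1954.
\bibitem{gromov} M.~Gromov. Entropy, homology and semialgebraic geometry.
{\em Ast\'erisque} 145--146, 1987.
\bibitem{katok} A.~Katok. Lyapunov exponents, entropy and periodic orbits for
diffeomorphisms. {\em Publ. Math. IH\'ES} 51, 1980.
\bibitem{KH} A.~Katok and B.~Hasselblatt. {\em Introduction to the Modern
Theory of Dynamical Systems.} Cambridge University Press, 1995.
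\bibitem{kling} W.~Klingenberg. Riemannian manifolds with geodesic flow of
Anosov type. {\em Ann. of Math.} 99, 1974.
\bibitem{LW} F.~Ledrappier and P.~Walters. A relativised variational principle
for continuous transformations. {\em J. London Math. Soc.} 16, 1977.
\bibitem{LK} J.~Lember and A.~Koloydenko. A constructive proof of the
existence of Viterbi processes. {\em IEEE Trans. Inform. Theory} 56, 2010.
\bibitem{LY} Z.~Lian and L.-S. Young. Lyapunov exponents, periodic orbits, and
horseshoes for semiflows on Hilbert spaces. {\em J. Amer. Math. Soc.} 25, 2012.
\bibitem{mane} R.~Ma\~n\'e. On the topological entropy of geodesic flows.
{\em J. Differential Geom.} 45, 1997.
\bibitem{MGG} R.~N. Miller, M.~Ghil and F.~Gauthiez. Advanced data assimilation
in strongly nonlinear dynamical systems. {\em J. Atmos. Sci.} 51, 1994.
\bibitem{mort} R.~E. Mortensen. Maximum-likelihood recursive nonlinear
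filtering. {\em J. Optim. Theory Appl.} 2, 1968.
\bibitem{PVT} C.~Pires, R.~Vautard and O.~Talagrand. On extending the limits of
variational assimilation in nonlinear chaotic systems. {\em Tellus A} 48, 1996.
\bibitem{rogers} L.~C.~G. Rogers. Least-action filtering. arXiv:1301.5157.
\bibitem{yomdin} Y.~Yomdin. Volume growth and entropy. {\em Israel J. Math.}
57, 1987.
\bibitem{ZD} O.~Zeitouni and A.~Dembo. A maximum a posteriori estimator for
trajectories of diffusion processes. {\em Stochastics} 20, 1987.
\end{thebibliography}
\end{document}
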